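# Lower Bounds for Compositions of Conditional Risk Mappings

Claude

*Autonomous unpublished manuscript*

We consider the $T$-fold composition of a fixed convex risk function on a finite set of outcomes. Unless the function is an expectation or a penalized worst case, approximating the composition by a maximum of penalized expectations (for instance, to within $1$ for costs in $[0,T^2]$) takes $\exp\exp((H^*+o(1))T)$ terms, where $H^*$ is the supremum of the entropies of its gradients. With the same two exceptions, approximate evaluation is PSPACE-complete for every semialgebraic risk function, homogeneous or not, already for sums of pairwise costs. In contrast, logarithmically many alternations suffice if the penalty is efficiently computable and its curvature is comparable to that of entropy.

*Key words*: risk; conjugate duality; entropy; computational complexity; multistage stochastic programming

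## 1. Introduction

Following Artzner et al. [3] and Föllmer and Schied [8], risk is commonly evaluated by convex, monotone, translation equivariant functions. In dynamic models such functions are applied one stage at a time, as in Riedel [14]. Ruszczyński and Shapiro [16] developed this idea into a theory of *conditional risk mappings*. They represent such a mapping by countably many penalized conditional expectations [16, Theorem 4.1 and Remark 4.4], and a composition of positively homogeneous mappings by a supremum of expectations [16, Theorem 5.1]. In [16, Remark 5.2] they suggest that the difficulty of using the latter formula belongs to the problem itself, and they point to independence between stages as a source of simplification.

Our aim is to determine how far these representations can be shortened, and how hard the composition is to evaluate by any method. We work in a favorable setting: each stage has the same $m$ outcomes, and the same risk function $\rho:\mathbb R^m\to\mathbb R$ is used after every history. We denote the composition over $T$ stages by $\rho_T$.

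Two kinds of risk functions are exceptional. If $\rho$ is linear, then $\rho_T$ is a single expectation. If $\rho(x)=\max_{i\in S}(x_i-c_i)$, then $\rho_T$ is a maximum of at most $m^T$ affine functions. For every other $\rho$ we prove that the least number $N_T$ of terms in an approximate representation satisfies

$$\lim_{T\to\infty}\frac{\log\log N_T}{T}=\sup_x H(\nabla\rho(x))>0, \tag{1.1}$$

where $H$ is the Shannon entropy. This holds, for example, for costs in $[0,T^2]$ and error $1$. If $\rho$ is positively homogeneous, it also holds for costs in $[0,1]$ and any fixed error in $(0,1)$.

A long representation does not by itself rule out fast evaluation. Indeed, $\rho_T(\sum_t c_t(\xi_t))=\sum_t\rho(c_t)$, where $\xi_t$ is the outcome at stage $t$. We show that this simplification is lost as soon as each term may depend on two stages. For semialgebraic $\rho$, evaluation to inverse polynomial accuracy is then polynomial in the linear case, NP-complete in the remaining exceptional cases, and PSPACE-complete otherwise. No decisions are involved.

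One might expect the entropic risk functions to be the only further exceptions among all convex $\rho$, in view of Kupper and Schachermayer [11]. We show, however, that a much larger class can be evaluated with logarithmically many alternations.

The closest hardness results for compositions known to us are those of Iancu et al. [10], who prove that comparing a composition with a static risk measure on a given tree is NP-hard. Hardness in the presence of decisions is established by Papadimitriou [13] and Hanasusanto et al. [9]. Şen et al. [18] give sampling methods for nested problems whose accuracy exponent does not depend on $T$. General results on approximation by polytopes, such as Barvinok [4], give upper bounds exponential in the dimension, which here is $m^T$. The counting behind (1.1) is akin to that for the identification codes of Ahlswede and Dueck [1]. Our reductions use an idea of Dodis et al. [7]: interactive proofs can be made sound under imperfect randomness, such as that of Santha and Vazirani [17]. Here both parties of the proof must be simulated by one prescribed convex function and a quadratic cost.

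Section 2 fixes the notation, and §3 proves (1.1). In §4 we prepare the reductions, and in §5 we prove the classification. Section 6 treats penalties comparable to entropy. Examples and consequences for dynamic programming are given in §7.

## 2. Compositions of risk functions

Let $\Xi=\{1,\dots,m\}$ with $m\ge2$. Let $\Delta$ be the set of probability vectors on $\Xi$, and let $e_1,\dots,e_m$ be the unit vectors. We write $H(q)=-\sum_iq_i\log q_i$, with natural logarithms.

**Definition 2.1.** A *risk function* is a convex nondecreasing function $\rho:\mathbb R^m\to\mathbb R$ such that $\rho(0)=0$ and $\rho(x+c\mathbf 1)=\rho(x)+c$ for all $c\in\mathbb R$. It is *coherent* if it is positively homogeneous. It is of *worst-case type* if $\rho(x)=\max_{i\in S}(x_i-c_i)$ for a nonempty $S\subset\Xi$ and real numbers $c_i$.

The function $\rho$ is fixed throughout, and constants may depend on it. Its conjugate $\alpha:=\rho^*$, the *penalty*, is nonnegative and has domain $\mathcal A\subset\Delta$. We have

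$$\rho(x)=\max_{q\in\mathcal A}\{\langle q,x\rangle-\alpha(q)\}, \tag{2.1}$$

and the maximizers are the subgradients at $x$. If $\rho$ is coherent, then $\mathcal A$ is compact and $\alpha=0$ on $\mathcal A$.

Let $\Omega=\Xi^T$, with coordinates $\xi_1,\dots,\xi_T$. For a cost $X:\Omega\to\mathbb R$ define

$$V_T:=X,\qquad V_{t-1}(u):=\rho(V_t(u,\cdot))\quad(u\in\Xi^{t-1}),\qquad \rho_T(X):=V_0. \tag{2.2}$$

Each step is a conditional risk mapping in the sense of [16]. It is nonexpansive in the maximum norm, so errors made at different stages at most add up.

For a probability measure $\mu$ on $\Omega$, let $q_t$ be the conditional distribution of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$. Backward induction in (2.1) gives the known formula (cf. Cheridito and Kupper [6])

$$\rho_T(X)=\max_\mu\{\mathbb E_\mu[X]-A(\mu)\},\qquad A(\mu):=\mathbb E_\mu\sum_{t=1}^T\alpha(q_t). \tag{2.3}$$

The function $A$ is a sum of perspectives of $\alpha$, and hence is convex and lower semicontinuous.

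The points at which $\rho$ is differentiable are dense. Define

$$H^*:=\sup\{H(\nabla\rho(x)):\ \rho\text{ is differentiable at }x\}.$$

If $p=\nabla\rho(x)$, then for every $y$,

$$\langle p,y\rangle-\alpha(p)=\rho(x)+\langle p,y-x\rangle\ge\rho(y)-2\|y-x\|_\infty. \tag{2.4}$$

**Lemma 2.1.** *We have $H^*=0$ if and only if $\rho$ is of worst-case type.*

*Proof.* The equality $H^*=0$ means that all gradients are unit vectors. This holds for functions of worst-case type. Conversely, if the gradients are $e_i$, $i\in S$, then (2.1) and (2.4) give $\rho(y)=\max_{i\in S}(y_i-\alpha(e_i))$. □

## 3. The size of the expectation representation

We call $\mu$ *$\varepsilon$-optimal* for $X$ if $\mathbb E_\mu[X]-A(\mu)\ge\rho_T(X)-\varepsilon$. For $L,\varepsilon>0$, let $N_T(L,\varepsilon)$ be the least size of a family of measures that contains an $\varepsilon$-optimal measure for every $X:\Omega\to[0,L]$. We start with a uniform equipartition estimate.

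**Lemma 3.1.** *Let $\gamma\in(0,1)$ and $c=\gamma^2/(4m^2)$. For every probability measure $\mu$ on $\Xi^n$,*

$$\mu\Big\{\Big|\log\mu(\xi_1,\dots,\xi_n)+\sum_{t=1}^nH(q_t)\Big|>\gamma n\Big\}\le2e^{-cn}.$$

*Proof.* The variables $d_t=-\log q_t(\xi_t)-H(q_t)$ are martingale differences. Since $e^{|d_t|}\le m/q_t(\xi_t)$, the conditional mean of $e^{|d_t|}$ is at most $m^2$. For $|\lambda|\le1$ we have $e^{\lambda d}\le1+\lambda d+\lambda^2e^{|d|}$, so the conditional mean of $e^{\lambda d_t}$ is at most $e^{\lambda^2m^2}$. Apply Markov's inequality to $\exp(\lambda\sum_td_t)$ with $\lambda=\pm\gamma/(2m^2)$. □

**Proposition 3.1.** *If $L_T\ge\varepsilon_T$ and $\log(L_T/\varepsilon_T)=o(T)$, then $\log N_T(L_T,\varepsilon_T)\le e^{(H^*+o(1))T}$.*

*Proof.* Write $L=L_T$ and $\varepsilon=\varepsilon_T$, and fix $\gamma\in(0,1)$. Divide $[0,L]^m$ into $K=\lceil4TL/\varepsilon\rceil^m$ equal cubes, and choose a point of differentiability in each. Let $\mathcal P$ be the set of gradients at these points. By (2.1), $0\le\alpha\le L$ on $\mathcal P$.

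Let $0\le X\le L$. All $V_t$ take values in $[0,L]$. By (2.4), at each node $u$ there is $q\in\mathcal P$ with

$$\langle q,V_t(u,\cdot)\rangle-\alpha(q)\ge V_{t-1}(u)-\varepsilon/(2T).$$

These conditional distributions define an $\varepsilon/2$-optimal measure $\mu$. Put $M=e^{(H^*+\gamma)T}$ and $G=\{\omega:\mu(\omega)\ge1/M\}$. Then $|G|\le M$, and $\mu(G)\ge1-2e^{-cT}$ by Lemma 3.1.

At every node that is not an initial segment of a path in $G$, replace the conditional distribution by a fixed element of $\mathcal P$. Call the result $\mu'$. On $G$, neither the probabilities nor the values of $X-\sum_t\alpha(q_t)$ change, and these values always lie in $[-TL,L]$. The objective in (2.3) therefore decreases by at most $2(T+1)Le^{-cT}$. This is less than $\varepsilon/2$ for large $T$, so $\mu'$ is $\varepsilon$-optimal.

The measure $\mu'$ is determined by at most $M$ paths, each labeled with $T$ elements of $\mathcal P$. Hence $N_T\le(1+(mK)^T)^M$. Since $\log K=o(T)$ and $\gamma$ is arbitrary, the assertion follows. □

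The main result of this section is that this exponent cannot be lowered.

**Theorem 3.1.** *Suppose that $\rho$ is neither linear nor of worst-case type. Then*

$$\lim_{T\to\infty}T^{-1}\log\log N_T(L_T,\varepsilon_T)=H^*>0$$

*in each of the following cases:*

(a) *$L_T/T\to\infty$, $\varepsilon_T=o(T)$, and $\log(L_T/\varepsilon_T)=o(T)$;*

(b) *$\rho$ is coherent, $L_T=1$, and $\varepsilon_T=\varepsilon\in(0,1)$ is fixed.*

*Proof.* Only the lower bound remains. We construct costs that force a nearly optimal measure to spread over many histories, and to make a prescribed choice after each of them.

Fix a gradient $p=\nabla\rho(x)$ and $\gamma\in(0,1)$. Subtracting a constant from $x$, we may assume that $\rho(x)=0$. The function $\alpha_x(q):=\alpha(q)-\langle q,x\rangle$ is nonnegative and lower semicontinuous, and it vanishes only at $p$. It is therefore bounded away from zero on the compact set $\{q\in\Delta:H(q)\le H(p)-\gamma\}$. Thus, for some $K>0$,

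$$H(q)\ge H(p)-\gamma-K\alpha_x(q),\qquad q\in\Delta. \tag{3.1}$$

Put $\delta=1/8$ in case (a) and $\delta=(1-\varepsilon)/4$ in case (b). Since $\rho$ is not linear, the convex set $\mathcal A$ contains distinct points $p^1,\dots,p^J$ with $J\ge1/\delta$. By the law of large numbers there are an integer $r$ and disjoint sets $B_1,\dots,B_J\subset\Xi^r$ with $(p^j)^{\otimes r}(B_j)\ge1-\delta$.

Let $n=T-r$ and write $\omega=(u,w)\in\Xi^n\times\Xi^r$. For $g:\Xi^n\to\{1,\dots,J\}$, let $E_g:=\{w\in B_{g(u)}\}$. Let $\mu_g$ be the measure that draws $u$ from $p^{\otimes n}$ and then $w$ from $(p^{g(u)})^{\otimes r}$.

Given a measure $\mu$, call $u$ *light* if its probability $\mu(u)$ is at most $\tau:=e^{-n(H(p)-3\gamma)}$. Define

$$Z(\mu,g):=\sum_{u\text{ light}}\mu(\{u\}\times B_{g(u)}).$$

For fixed $\mu$ and uniformly random $g$, the terms are independent and lie in $[0,\mu(u)]$. Their sum has mean at most $1/J\le\delta$, and $\sum_{u\text{ light}}\mu(u)^2\le\tau$. By Hoeffding's inequality, $Z(\mu,g)>2\delta$ for at most a fraction $e^{-2\delta^2/\tau}$ of all $g$.

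It thus suffices to find, for large $T$ and each $g$, a cost $X_g$ with values in $[0,L_T]$ such that every $\varepsilon_T$-optimal $\mu$ has $Z(\mu,g)>2\delta$. This gives $\log N_T\ge2\delta^2/\tau$, and the theorem follows because $p$ and $\gamma$ are arbitrary.

Put $S=\sum_{t\le n}x_{\xi_t}$ and $R=\sum_{t\le n}\alpha_x(q_t)$. By (3.1) and Lemma 3.1,

$$\mu\{u\text{ is not light and }R\le\gamma n/K\}\le2e^{-cn}. \tag{3.2}$$

All estimates below are uniform in $\mu$ and $g$.

In case (a), let $C=r\max_j\alpha(p^j)$ and $\Lambda=4(C+\varepsilon_T)$, and take $X_g=S+\Lambda\mathbb 1_{E_g}$. Its range has length $O(T)$, so adding a constant places it in $[0,L_T]$. The measure $\mu_g$ shows that $\rho_T(X_g)\ge\frac78\Lambda-C$. For an $\varepsilon_T$-optimal $\mu$ we therefore have

$$\Lambda\mu(E_g)-\mathbb E_\mu[R]\ \ge\ \mathbb E_\mu[X_g]-A(\mu)\ \ge\ \tfrac58\Lambda .$$

Hence $\mu(E_g)\ge5/8$ and $\mathbb E_\mu[R]\le\Lambda=o(n)$. Markov's inequality and (3.2) give $Z(\mu,g)\ge5/8-o(1)>2\delta$.

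In case (b), let $X_g$ be the indicator of $E_g\cap\{S\ge-\gamma n/(2K)\}$. Here $\langle p,x\rangle=0$, so $\mu_g$ shows that $\rho_T(X_g)\ge1-\delta-o(1)$. For an $\varepsilon$-optimal $\mu$ we have $\alpha_x(q_t)=-\langle q_t,x\rangle$ almost surely. Thus $S+R$ is a sum of $n$ bounded martingale differences. By Chebyshev's inequality,

$$\mu\{S\ge-\gamma n/(2K),\ R>\gamma n/K\}=O(1/n).$$

With (3.2), this gives $Z(\mu,g)\ge1-\delta-\varepsilon-o(1)=3\delta-o(1)>2\delta$. □

**Remark 3.1.** Nothing is gained by admitting arbitrary affine functions. Suppose that $\max_{j\le N}\ell_j$ is within $\varepsilon$ of $\rho_T$ on $[0,L]^\Omega$. By (2.3) and the minimax theorem, for each $j$ there is $\mu^j$ with $\ell_j(X)\le\mathbb E_{\mu^j}[X]-A(\mu^j)+\varepsilon$ on this cube. Hence $N\ge N_T(L,2\varepsilon)$. The theorem therefore also holds for such approximations, with $\varepsilon<1/2$ in case (b).

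## 4. Pairwise costs and quadratic games

A cost is *pairwise* if it has the form $X=\sum_{s\le t}c_{st}(\xi_s,\xi_t)$.

**Definition 4.1.** An instance of $\mathrm{EVAL}(\rho)$ consists of an integer $k$ in unary, a horizon $T\le k$, and tables $c_{st}$ whose entries are multiples of $1/k$ in $[-k,k]$. It is promised that $|\rho_T(X)|\ge1/k$. The question is whether $\rho_T(X)>0$.

We reduce from the PSPACE-complete problem of deciding the truth of a quantified Boolean formula $\psi$. The first step does not involve $\rho$. It produces an ordered list of variables of two kinds: *controls*, with values in $\{0,1\}$, and *chance variables*, with nonnegative integer values. A *strategy* prescribes each control as a function of the preceding chance variables. For a polynomial $Q$, we denote by $\|Q\|$ the sum of the absolute values of its coefficients.

**Lemma 4.1.** *Fix a rational $\beta\in(0,1)$. Given $\psi$ and a positive integer $1/\theta$, one can construct variables $y_1,\dots,y_N$ and a quadratic polynomial $Q(y)$, with integer coefficients and affine in each control. The construction time and $\|Q\|$ are polynomial in $|\psi|$ and $1/\theta$. There are at most $\Pi/\theta$ chance variables, where the positive integer $\Pi$ is polynomial in $|\psi|$ and independent of $\theta$. Moreover:*

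(i) *If $\psi$ is true, there is a strategy such that*

$$\mathbb E[Q]\ge0.9-\sum_{\rm chance}\mathbb E[y_j(y_j-1)]$$

*whenever the chance variables are independent and each is nonzero with probability at least $\theta$.*

(ii) *If $\psi$ is false, then $Q\le\mathbb 1_E$ for some $E\subset\{0,1\}^N$. The set $E$ has probability at most $0.1$ under every law for which each chance variable, given the preceding variables, is nonzero with probability at most $\beta$.*

*Proof.* We recall the protocol of Shamir [19], in the form given by Shen [20]. Over any finite field $\mathbb F$, arithmetization of $\psi$ yields polynomials $F_0,\dots,F_R$ of degree at most $d$ in each variable. Here $R$ and $d$ are polynomial in $|\psi|$ and independent of $\mathbb F$. The polynomial $F_0$ is the truth value of $\psi$, and $F_R$ can be evaluated efficiently. The value $F_{j-1}(v)$ is an explicit function of $v$, $F_j(v^0)$, and $F_j(v^1)$, where $v^r$ denotes $v$ with a prescribed coordinate replaced by $r$.

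In round $j$ the verifier holds a claimed value of $F_{j-1}(v)$, initially $1$. The prover sends a univariate polynomial $g$ of degree at most $d$. The verifier checks the claim against $g(0)$ and $g(1)$, replies with some $r\in\mathbb F$, and passes to the claim $F_j(v^r)=g(r)$. The last claim is checked directly.

If $\psi$ is true, the honest prover is accepted whatever the replies are. If a false claim passes its check, then $g$ differs from the correct polynomial, and all but at most $d$ replies lead to another false claim. Thus, for false $\psi$, acceptance requires that some reply fall in a set of at most $d$ elements determined by the preceding messages.

Let $h$ be the least positive integer with $Rd\beta^h\le0.1$, and let $\ell=10Rh^2/\theta$. Use the field with $2^\ell$ elements, which can be constructed in deterministic polynomial time (Shoup [21]). List the bits of the transcript in their order. The prover's bits are controls, and the $R\ell$ bits of the replies are chance variables. Call a transcript *good* if it is accepted and every reply contains at least $h$ ones.

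Append a control $z_j$ for each chance variable $y_j$. Take a polynomial-size circuit that tests goodness, reading $z_j$ in place of $y_j$. We may assume that every gate has the form $w=u\wedge v$, where $u$ and $v$ are literals of distinct variables. Append a control for each gate, and put

$$Q=w_{\rm out}-\sum_{\rm chance}(y_j^2-2y_jz_j+z_j)-\sum_{\rm gates}(uv-2uw-2vw+3w),$$

where $w_{\rm out}$ is the output literal. The gate term is due to Rosenberg [15]. Every subtracted term is zero if the corresponding relation $y_j=z_j$ or $w=u\wedge v$ holds, and is at least one otherwise.

It follows that $Q\le\mathbb 1_E$, where $E$ is the set of binary vectors with a good transcript. Under a law as in (ii), any given reply with at least $h$ ones has conditional probability at most $\beta^h$. For false $\psi$, the probability of $E$ is thus at most $Rd\beta^h\le0.1$.

For (i), follow the honest prover with reply bits $\min(y_j,1)$, set $z_j=\min(y_j,1)$, and evaluate the gates correctly. Then $(y_j-z_j)^2\le y_j(y_j-1)$. Divide each reply into $h$ groups of $10Rh/\theta$ bits. The probability that some group contains only zeros is at most $Rhe^{-10Rh}\le0.1$. Otherwise the transcript is good. □

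The second step passes from $m$ outcomes to two. A *profile* is a convex function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and slopes in $[0,1]$. We write $\phi'$ for its right derivative. Given profiles $\phi_1,\dots,\phi_T$ and a function $Y$ of bits $\zeta_1,\dots,\zeta_T$, define

$$W_T:=Y,\qquad W_{t-1}:=W_t(\cdot,0)+\phi_t\big(W_t(\cdot,1)-W_t(\cdot,0)\big),\qquad\Phi(Y):=W_0.$$

This is a composition of risk functions on two outcomes. As in (2.3),

$$\Phi(Y)=\max\mathbb E\Big[Y-\sum_t\phi_t^*(\pi_t)\Big], \tag{4.1}$$

where the maximum is over laws of the bits and $\pi_t$ is the conditional probability that $\zeta_t=1$. The choice $\pi_t=\phi_t'(0)$ has zero penalty.

If $0\le Y\le L$, then all arguments of $\phi_t$ in the recursion are at most $L$. Since $\phi_t^*\ge0$, a maximizing law in (4.1) then satisfies

$$\Phi(Y)\le\mathbb E[Y]\quad\text{and}\quad\pi_t\le\phi_t'(L)\ \text{ for all }t. \tag{4.2}$$

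A *profile of $\rho$* is one of the form $\phi_t(s)=\rho(x^t+se_{i_t})-\rho(x^t)$. For such profiles let $\zeta_t=\mathbb 1\{\xi_t=i_t\}$. Translation equivariance and backward induction give

$$\rho_T\Big(Y(\zeta)+\sum_t\big(x^t_{\xi_t}-\rho(x^t)\big)\Big)=\Phi(Y). \tag{4.3}$$

If $Y$ is a quadratic polynomial, the cost on the left is pairwise.

## 5. Complexity of evaluation

We call a function *efficiently computable* if its value at a rational point can be approximated to within $2^{-j}$ in time polynomial in $j$ and the length of the point. We call it *semialgebraic* if its graph is a Boolean combination of polynomial inequalities with rational coefficients.

We use two standard facts (see van den Dries and Miller [23]). First, by quantifier elimination, suprema, limits, and one-sided derivatives of semialgebraic functions are semialgebraic. For the same reason, semialgebraic risk functions and their one-sided partial derivatives are efficiently computable by bisection. Second, a semialgebraic function of $s\to\infty$ is either eventually zero or asymptotic to $cs^r$, with $c\ne0$ and $r$ rational.

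**Theorem 5.1.** *Let $\rho$ be a risk function that is either semialgebraic, or coherent and efficiently computable. Then $\mathrm{EVAL}(\rho)$ is*

(a) *solvable in polynomial time if $\rho$ is linear;*

(b) *NP-complete if $\rho$ is of worst-case type and is not linear;*

(c) *PSPACE-complete otherwise.*

*Proof.* In the reductions it is enough to produce polynomially bounded real tables, computable to any inverse polynomial accuracy, for which $|\rho_T(X)|$ is at least inverse polynomial. By nonexpansiveness, such tables can be rounded to an instance with polynomial $k$.

In (a), $\rho_T(X)$ is a sum of at most $T^2$ expectations, each involving at most two independent outcomes.

In (b), we have $\rho_T(X)=\max_{\xi\in S^T}\{X-\sum_tc_{\xi_t}\}$ with $|S|\ge2$, so the problem is in NP. To test whether a graph on $\{1,\dots,T\}$ has a cut of size at least $K$, fix $i\in S$ and put $\zeta_t=\mathbb 1\{\xi_t=i\}$. With $c_j:=0$ for $j\notin S$, take

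$$X=\sum_tc_{\xi_t}+\sum_{\text{edges }\{s,t\}}(\zeta_s-\zeta_t)^2-K+\tfrac12 .$$

In (c), depth-first evaluation of (2.2), with error $1/(2kT)$ at each node, uses polynomial space. For hardness, we construct from $\psi$ polynomially many profiles of $\rho$, a quadratic $Y$, and a scale $L$ such that

$$\Phi(Y)\ge0.5L\ \text{ if $\psi$ is true},\qquad\Phi(Y)\le0.3L\ \text{ if $\psi$ is false}. \tag{5.1}$$

Here $L$, $1/L$, the vectors $x^t$, and the coefficients of $Y$ will be polynomially bounded. Subtracting $0.4L$ from the cost in (4.3) then completes the reduction. There are four cases.

*Case 1: $\rho$ is coherent.* If $\rho(e_i)=\max_{q\in\mathcal A}q_i$ were $0$ or $1$ for every $i$, then $\mathcal A$ would be a face of $\Delta$, and $\rho$ would be of worst-case type. Hence $0<\rho(e_i)<1$ for some $i$. Apply Lemma 4.1 with constants $\theta\le\rho(e_i)\le\beta$.

Consider first an ideal recursion $W_N=Q,\dots,W_0$ with one bit for each variable. Chance variables have the profile $\rho(se_i)$, and controls have the profile $\max(s,0)$. If $\psi$ is true, then $W_0\ge0.9$ by (4.1). If $\psi$ is false, then $W_0\le0.1$ by monotonicity and (4.2) applied to $\mathbb 1_E$.

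We now simulate the controls. Since $\rho$ is not linear, some coordinate $q_j$ ranges over an interval $[a,a']$ with $a<a'$ as $q$ ranges over $\mathcal A$. Put $\kappa=1/(a'-a)$. Replace each control by a block of $n$ bits with the profile $\rho(se_j)$, and substitute $y=\kappa(\bar\zeta-a)$ for it in $Q$, where $\bar\zeta$ is the block average. This defines $Y$.

Extend the ideal functions $W_t$ to control arguments in $[-\kappa,\kappa]$ by the same recursion. They are convex and $\kappa\|Q\|$-Lipschitz in each such argument, because $Q$ is affine in it and the recursion preserves both properties.

Let $g$ be any convex function on $[-\kappa,\kappa]$ with this Lipschitz constant. By (4.1), one block assigns to $g(y)$ the maximum of $\mathbb E[g(y)]$ over laws with all $\pi_t\in[a,a']$. Let $\bar\pi$ be the block average of the $\pi_t$. Then $\hat y=\kappa(\bar\pi-a)$ lies in $[0,1]$, and orthogonality of martingale differences gives $\mathbb E|y-\hat y|\le\kappa/\sqrt n$. Both $\hat y=0$ and $\hat y=1$ are attainable. By convexity, the value of the block is within $\kappa^2\|Q\|/\sqrt n$ of $\max(g(0),g(1))$.

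Backward induction gives $|\Phi(Y)-W_0|\le N\kappa^2\|Q\|/\sqrt n$. For a polynomial $n$ we obtain $\Phi(Y)\ge0.8$ if $\psi$ is true and $\Phi(Y)\le0.2$ if it is false.

From now on $\rho$ is semialgebraic. Its recession function

$$\rho^\infty(x):=\lim_{L\to\infty}\rho(Lx)/L=\sup_{q\in\mathcal A}\langle q,x\rangle$$

is semialgebraic, coherent, and not linear.

*Case 2: $\rho^\infty$ is not of worst-case type.* By Dini's theorem, the maximum of $|\rho^\infty-\rho|$ over $[-L,L]^m$ is $o(L)$. Being semialgebraic, it is at most $CL^{1-r}$ for $L\ge1$, with some $r\in(0,1)$. Let $X$ be the cost constructed for $\rho^\infty$ in Case 1, and let $B\ge1$ be a polynomial bound for $|X|$. Then

$$|\rho_T(LX)-L(\rho^\infty)_T(X)|\le TC(LB)^{1-r}.$$

The right-hand side is at most $0.1L$ for a polynomial $L$, which gives (5.1).

In the remaining cases $\rho^\infty(x)=\max_{i\in S}x_i$ with $|S|\ge2$, so rescaling alone does not suffice. By Lemma 2.1, some gradient of $\rho$ has a coordinate, say the $i$th, in $(0,1)$. By upper semicontinuity of the subdifferential, the same holds for all subgradients at a nearby rational point $x$. The semialgebraic profile $f(s):=\rho(x+se_i)-\rho(x)$ then satisfies

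$$0<f'(0)<1,\qquad f'(-\infty)=0,\qquad f'(+\infty)=1 .$$

*Case 3: $f'$ vanishes somewhere.* Let $s_0$ be the largest minimizer of $f$, which is an algebraic number. Then $\phi(s):=f(s_0+s)-f(s_0)$ is a profile of $\rho$. It vanishes for $s\le0$ and is bounded below by a power of $s$ for small $s>0$. By right continuity of $f'$, we can fix rational constants $L>0$ and $\beta<1$ with $f'(L)\le\beta$. Apply Lemma 4.1 with this $\beta$ and a constant $\theta\le f'(0)$.

Represent each chance variable by one bit with profile $f$. Represent each control by the number of ones in a block of $n$ bits with profile $\phi$. Put

$$Y=L\Big(Q-2\|Q\|\sum_{\rm controls}y_j(y_j-1)\Big).$$

If the largest count is $M\ge2$, then $Q\le\|Q\|M^2\le2\|Q\|M(M-1)$, and so $Y\le0$. For false $\psi$ we therefore have $Y\le L\mathbb 1_E$ everywhere, and (4.2) gives $\Phi(Y)\le0.1L$.

Let $\psi$ be true. Put $\sigma=L/(10N)$ and $\eta=\phi(\sigma)/\sigma$, so that $1/\eta$ is polynomially bounded. We have $\phi\ge0$, and $\phi(s)\ge\eta s$ for $s\ge\sigma$. Hence $\phi^*(0)=0$ and $\phi^*(\eta)\le\eta\sigma$.

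In (4.1), use $\pi_t=f'(0)$ for the chance bits. If the strategy prescribes $0$ for a control, use $\pi_t=0$ throughout its block. If it prescribes $1$, use $\pi_t=\eta$ until a one occurs, and $\pi_t=0$ afterwards. All counts are then binary, and the expected penalty of a block is at most $\phi^*(\eta)/\eta\le\sigma$.

The probability that some block misses its prescribed value is at most $Ne^{-\eta n}$. For a polynomial $n$ this is at most $1/(20\|Q\|)$, and such misses reduce $\mathbb E[Q]$ by at most $0.1$. Thus $\Phi(Y)\ge0.8L-N\sigma=0.7L$.

*Case 4: $f'>0$ everywhere.* Here $f'(-s)\sim cs^{-r}$ as $s\to\infty$, with $c,r>0$. Hence there is an integer $K$ such that $f'(-L)\le Kf'(-2L)$ for all large $L$. The conjugate $f^*$ is finite and semialgebraic on $(0,1)$, so it grows at most polynomially near the endpoints.

Apply Lemma 4.1 with $\beta=1/2$ and $\theta=1/(160K\Pi)$, and put $\eta=1/(20N(N+1)\|Q\|)$. Choose a large but polynomially bounded integer $L$ such that

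$$L\ge10N\big(f^*(\eta)+f^*(1-\eta)\big),\qquad\pi:=f'(-2L)\le\theta .$$

Then choose an integer $n$ with $2\theta\le n\pi\le4\theta$. It is also polynomially bounded.

Represent each control by one bit with profile $f$. Represent each chance variable by the number of ones in a block of $n$ bits with profile $f(s-2L)-f(-2L)$. Put $Y=LQ$.

If $\psi$ is false, apply (4.2) to $L\mathbb 1_E$. In the chance blocks $\pi_t\le f'(-L)\le K\pi$. A count is therefore nonzero with conditional probability at most $nK\pi\le1/2$, and $\Phi(Y)\le0.1L$.

If $\psi$ is true, use $\pi_t=\pi$ in the chance blocks, at zero penalty. The counts are independent and binomial, with

$$\mathbb P(y_j\ge1)\ge1-e^{-2\theta}\ge\theta,\qquad\mathbb E[y_j(y_j-1)]\le16\theta^2,\qquad\mathbb E[y_j^2]\le1.$$

Following the strategy exactly would give $\mathbb E[Q]\ge0.9-16\Pi\theta\ge0.8$. Instead, let each control deviate from its prescribed value with probability $\eta$, independently of the other deviations and of the chance bits. The total penalty is then at most $0.1L$. Since $|Q|\le\|Q\|(1+\sum_{\rm chance}y_j^2)$, the deviations reduce $\mathbb E[Q]$ by at most $2N\eta\|Q\|(N+1)=0.1$. Hence $\Phi(Y)\ge0.6L$, and (5.1) holds. □

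## 6. Penalties comparable to entropy

Theorem 3.1 needs no assumption such as semialgebraicity. We now show that Theorem 5.1(c) does need one, unless every problem in PSPACE can be solved in polynomial time by an alternating Turing machine with $O(\log n)$ alternations on inputs of length $n$.

We use an iteration of the type introduced by Arimoto [2] and Blahut [5]. Its analysis follows the relative smoothness argument of Lu et al. [12]. What matters here is that the contraction factor does not depend on $T$. Let $D(\cdot\|\cdot)$ denote relative entropy.

**Theorem 6.1.** *Suppose that $\alpha$ is finite and efficiently computable on $\Delta$. Suppose also that, for some $0<a\le b$, the function $\alpha+aH$ is convex and $\alpha+bH$ is concave on $\Delta$. Then $\mathrm{EVAL}(\rho)$ can be solved in polynomial time with $O(\log k)$ alternations.*

*Proof.* Decreasing $a$ and increasing $b$, we may take them rational. Put $g=-\alpha-bH$. For a strictly positive $\pi\in\Delta$, let $\langle\cdot,\ell_\pi\rangle$ be a supporting affine function of $g$ at $\pi$. The convex functions $g$ and $\alpha+aH$ add up to $-(b-a)H$, so their supporting functions at $\pi$ add up to its tangent. Therefore

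$$0\le g(q)-\langle q,\ell_\pi\rangle\le(b-a)D(q\|\pi),\qquad q\in\Delta. \tag{6.1}$$

Take $q=\pi+s(e_i-\pi)$ with $s\in(0,1]$, for which $D(q\|\pi)\le s^2/\pi_i$. We see that $\ell_\pi(i)$ is within $bs/\pi_i$ of $g(\pi)+(g(q)-g(\pi))/s$. Thus $\ell_\pi$ is polynomially bounded and can be approximated in polynomial time whenever the coordinates of $\pi$ are at least inverse polynomial.

For a measure $\nu$ on $\Omega$ with strictly positive conditional distributions $\pi_t$, define

$$Z_\nu:=\exp\Big(b^{-1}\Big(X+\sum_t\ell_{\pi_t}(\xi_t)\Big)\Big),\qquad U(\nu):=b\log\sum_\omega Z_\nu(\omega),$$

and let $\nu^+$ be the probability measure proportional to $Z_\nu$. For every $\mu$,

$$\mathbb E_\mu\Big[X+\sum_t\ell_{\pi_t}(\xi_t)\Big]+bH(\mu)=U(\nu)-bD(\mu\|\nu^+).$$

Summing (6.1) over the stages and using the chain rules for $H$ and $D$, we obtain

$$0\le\mathbb E_\mu[X]-A(\mu)-U(\nu)+bD(\mu\|\nu^+)\le(b-a)D(\mu\|\nu).$$

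The choice $\mu=\nu^+$ shows that $U(\nu)\le\rho_T(X)$. A maximizer $\mu^*$ in (2.3) gives

$$\big(\rho_T(X)-U(\nu)\big)+bD(\mu^*\|\nu^+)\le(b-a)D(\mu^*\|\nu). \tag{6.2}$$

Let $\nu^0$ be uniform, and let $\eta=a/(8b^2kT)$ and $M=\lceil2m/\eta\rceil$. We define $\nu^{j+1}$ from $\nu^j$ node by node. Estimate the sum of $Z_{\nu^j}$ below each child of the node to within a factor $e^{\pm\eta/4}$. Normalize the estimates to a probability vector $\tilde\pi$. Take the new conditional probabilities proportional to $\lceil M\tilde\pi_i\rceil$. They are positive rationals with denominator at most $M+m$, and are at least $e^{-\eta}$ times those of $(\nu^j)^+$.

By (6.2), the numbers $d_j=D(\mu^*\|\nu^j)$ satisfy

$$d_0\le T\log m,\qquad d_{j+1}\le(1-a/b)d_j+T\eta .$$

For some $J=O(\log k)$ it follows that $0\le\rho_T(X)-U(\nu^J)\le bd_J\le1/(4k)$. An estimate of $U(\nu^J)$ to within $1/(4k)$ thus decides the instance.

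It remains to count alternations. Given an oracle for the conditional distributions of $\nu^j$, the weights $Z_{\nu^j}(\omega)$ can be approximated in polynomial time, and their logarithms are polynomially bounded. After scaling and rounding, their sums are $\#\mathrm P$ functions relative to this oracle. By the theorem of Stockmeyer [22], which holds relative to any oracle, such a function can be approximated to inverse polynomial relative error by a deterministic polynomial-time algorithm with a $\Sigma_2^p$ oracle. We use this algorithm for all the estimates above. In particular, each $\nu^j$ is well defined.

The statement that $\nu^{j+1}$ has a given conditional distribution at a given node is therefore in $\Sigma_3^p$ relative to $\nu^j$. After its three quantifier blocks, guess all oracle answers existentially, and select one of them universally for verification. Five blocks and polynomial time thus reduce the statement to a single statement about $\nu^j$, of the same form and with the same bound on its length. The final estimate is treated in the same way. The total time is polynomial, and there are $O(J)$ alternations. □

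**Remark 6.1.** We do not determine the complexity of evaluation for risk functions that satisfy the assumptions of neither Theorem 5.1 nor Theorem 6.1.

## 7. Examples and multistage problems

**Example 7.1.** Consider the mean–upper-semideviation of [16, Example 6.1], with rational order $r\ge1$ and rational weight $c\in(0,1]$, on two equally likely outcomes. Then

$$\rho(x)=\tfrac12(x_1+x_2)+\delta|x_1-x_2|,\qquad\delta=c\,2^{-1-1/r}.$$

Evaluation is PSPACE-complete, and $H^*=H(\frac12+\delta,\frac12-\delta)$. As $c\downarrow0$, the exponent increases to its largest possible value $\log2$, although a single measure suffices at $c=0$.

**Example 7.2.** Let $\rho(x)$ be the average of the $j$ largest coordinates of $x$, where $1<j<m$. This is the Conditional Value at Risk of [16, Example 6.2] for equally likely outcomes. Evaluation is PSPACE-complete. The gradients are uniform distributions on $j$ points, so $H^*=\log j$. Thus the exponent can be smaller than the largest entropy in $\mathcal A$, which here is $\log m$.

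**Example 7.3.** Let $p\in\Delta$ be rational and strictly positive, let $\lambda\ge0$ be rational, and take

$$\alpha(q)=\lambda D(q\|p)+\sum_i(q_i-p_i)^2/p_i,\qquad q\in\Delta .$$

Every strictly positive $q$ is a gradient of $\rho$, so $H^*=\log m$. For $\lambda=0$ we obtain the monotone mean–variance function, which is semialgebraic, and evaluation is PSPACE-complete. For every $\lambda>0$, Theorem 6.1 applies with $a=\lambda$ and $b=\lambda+2/\min_ip_i$.

We conclude with the consequence for the dynamic programming equations of [16, §7].

**Corollary 7.1.** *Let $\rho$ be as in Theorem 5.1(c). Consider multistage problems with stagewise independent data, linear dynamics with additive noise, a single feasible policy, and a convex quadratic terminal cost. If the horizon and the state dimension are part of the input, then approximating the optimal value under $\rho_T$ to inverse polynomial accuracy is PSPACE-hard.*

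*Proof.* Let $z_0=0$ and $z_t=z_{t-1}+e_{(t,\xi_t)}$ in $\mathbb R^{mT}$. Every pairwise cost can be written as $z_T^\top Cz_T$ with a symmetric matrix $C$. Adding a polynomially bounded multiple of the identity makes $C$ positive semidefinite. Since $\|z_T\|_2^2=T$, this changes the cost, and hence its risk, by a known constant. □

## References

[1] Ahlswede, R., G. Dueck. 1989. Identification via channels. *IEEE Trans. Inform. Theory* **35** 15–29.

[2] Arimoto, S. 1972. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inform. Theory* **18** 14–20.

[3] Artzner, P., F. Delbaen, J.-M. Eber, D. Heath. 1999. Coherent measures of risk. *Math. Finance* **9** 203–228.

[4] Barvinok, A. 2014. Thrifty approximations of convex bodies by polytopes. *Internat. Math. Res. Notices* **2014** 4341–4356.

[5] Blahut, R. E. 1972. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory* **18** 460–473.

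[6] Cheridito, P., M. Kupper. 2011. Composition of time-consistent dynamic monetary risk measures in discrete time. *Internat. J. Theoret. Appl. Finance* **14** 137–162.

[7] Dodis, Y., S. J. Ong, M. Prabhakaran, A. Sahai. 2004. On the (im)possibility of cryptography with imperfect randomness. *Proc. 45th IEEE Sympos. Foundations Comput. Sci.* 196–205.

[8] Föllmer, H., A. Schied. 2002. Convex measures of risk and trading constraints. *Finance Stochastics* **6** 429–447.

[9] Hanasusanto, G. A., D. Kuhn, W. Wiesemann. 2016. A comment on "Computational complexity of stochastic programming problems." *Math. Programming* **159** 557–569.

[10] Iancu, D. A., M. Petrik, D. Subramanian. 2015. Tight approximations of dynamic risk measures. *Math. Oper. Res.* **40** 655–682.

[11] Kupper, M., W. Schachermayer. 2009. Representation results for law invariant time consistent functions. *Math. Financial Econom.* **2** 189–210.

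[12] Lu, H., R. M. Freund, Y. Nesterov. 2018. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* **28** 333–354.

[13] Papadimitriou, C. H. 1985. Games against nature. *J. Comput. System Sci.* **31** 288–301.

[14] Riedel, F. 2004. Dynamic coherent risk measures. *Stochastic Processes Appl.* **112** 185–200.

[15] Rosenberg, I. G. 1975. Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.* **17** 71–74.

[16] Ruszczyński, A., A. Shapiro. 2006. Conditional risk mappings. *Math. Oper. Res.* **31** 544–561.

[17] Santha, M., U. V. Vazirani. 1986. Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.* **33** 75–87.

[18] Şen, B., Y. Hu, D. Kuhn. 2026. Multistage conditional compositional optimization. Preprint, arXiv:2604.14075.

[19] Shamir, A. 1992. IP = PSPACE. *J. ACM* **39** 869–877.

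[20] Shen, A. 1992. IP = PSPACE: Simplified proof. *J. ACM* **39** 878–880.

[21] Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* **54** 435–447.

[22] Stockmeyer, L. 1985. On approximation algorithms for #P. *SIAM J. Comput.* **14** 849–861.

[23] van den Dries, L., C. Miller. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.
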